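# Computational Barriers and Oracle-efficient Algorithms for Off-policy Evaluation under Two-way Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed for off-policy evaluation when every trajectory and every time point carries its own unmeasured confounder. We assume finite spaces, a realizable class of at most $e^D$ models, coverage and mixing. With only one kind of confounder, the problem reduces to supervised learning. With both, it meets two barriers that are absent when computation is unlimited. First, if learning with errors is hard, one neural tensor layer acting on $d$-dimensional confounders can imitate i.i.d. unconstrained confounding, and no polynomial-time estimator is uniformly consistent at sample sizes polynomial in $d$. Second, in large observation spaces, an algorithm that accesses the class through a supervised learning oracle needs $e^{\Omega(\sqrt D)}$ calls in the worst case, even for binary confounders. We give an algorithm that attains $e^{O(\sqrt D)}$ when the other parameters are fixed. With an additional oracle that trains on pairs of transitions, its cost becomes polynomial in $D$ and in the number of confounder values.

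## 1 Introduction

A policy that is too costly or dangerous to try must be judged from data collected under another policy. This task, off-policy evaluation (OPE), becomes much harder when unrecorded variables drive both the logged actions and their outcomes.

Yu et al. (2024) proposed the two-way unmeasured confounding assumption for this situation. Each of $N$ trajectories and each of $T$ time points has one latent variable. Their case for the assumption is a count: there are $N+T$ unknowns and $NT$ transitions. Their algorithm trains latent embeddings together with a neural tensor network. Their error bound, however, *assumes* that training recovers the confounders and the transition function. It leaves open whether any feasible computation can turn the count into a correct policy value.

Three lines of work bear on this question.

1. ***Methods for latent panel structure.*** Kausik et al. (2022) treat trajectory-specific confounders by clustering, and Bian et al. (2023) treat additive two-way effects. For static panels, Abadie et al. (2024) use low-rank structure. Athey and Imbens (2025) and Deaner et al. (2025) compare two units through their covariances with a third, following Zhang et al. (2017). These works do not handle general function approximation in the observation under two-way confounding.

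2. ***Hardness of latent variable models.*** Low-degree lower bounds indicate polynomial gaps between statistical and computational rates in graphon estimation and biclustering (Luo and Gao, 2024; Even et al., 2025). In cryptography, a *synthesizer* is a function whose table on random rows and columns looks random (Naor and Reingold, 1999). Banerjee et al. (2012) build one from inner products. Our first lower bound adapts that idea.

3. ***Oracle-based learning.*** Training a network is itself hard in the worst case, so one often treats it as an oracle and asks what else is needed (Hazan and Koren, 2016). Golowich et al. (2024) separate exploration from regression. Rohatgi and Foster (2025) identify regression on two observations as the relevant oracle for exploration in block MDPs. These results concern online learning rather than confounding.

In this paper we work with finite spaces, a realizable class of at most $e^D$ models, coverage and mixing. In this setting one-way confounding is removed by one supervised fit per trajectory or per time point, whatever the dimension of the confounder. Two-way confounding behaves differently.

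Our contributions are as follows.

1. Assuming the hardness of learning with errors, every fixed tabular model with i.i.d. unconstrained confounding and positive transition probabilities is computationally indistinguishable from a two-way model with asymptotically the same policy value. The two-way model uses one neural tensor layer, and the sample size may be any polynomial in the confounder dimension (Theorem 1).
2. With binary confounders and a large observation space, OPE requires $e^{\Omega(\sqrt D)}$ calls to an exact supervised learning oracle in the worst case. This black-box bound needs no complexity assumption (Theorem 2).
3. For confounders with at most $K$ values, we give an algorithm with two versions. One matches the exponent $\sqrt D$ when the other parameters are fixed. The other uses an oracle on pairs of transitions, and its sample size and running time are polynomial in all parameters (Theorem 3).

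Both lower bounds concern the policy value itself. They also apply to methods that never estimate the confounders.

## 2 Two-way Unmeasured Confounding as a Computational Problem

In this section we describe the data, the confounding assumptions, and the ways an algorithm may access its model class.

The observation set $\mathcal O$, the action set and the reward set are finite, and rewards lie in $[0,1]$. Our upper bounds do not depend on the sizes of these sets. A *local model* $f=(\pi_f,P_f)$ consists of a behavior policy and a transition function. For $x=(a,r,o')$ we write
$$f(x\mid o)=\pi_f(a\mid o)\,P_f(r,o'\mid o,a).$$

The confounders assign a local model $f_{it}$ to each cell $(i,t)$. Given the confounders, the trajectories are independent Markov chains with
$$X_{it}=(A_{it},R_{it},O_{i,t+1})\sim f_{it}(\cdot\mid O_{it}).$$
We observe the transitions $Y_{it}=(O_{it},X_{it})$. The known target policy $\pi$ replaces every $\pi_{f_{it}}$. Our goal is to estimate
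$$\eta^\pi=\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\mathbb E^\pi(R_{it}),$$
where the expectation is conditional on the confounders.

As in Yu et al. (2024), we compare three assumptions.

- **(a) *Unconstrained confounding*:** $f_{it}=f^{Z_{it}}$, with a separate confounder in each cell.
- **(b) *One-way confounding*:** $f_{it}$ depends on $i$ alone, or on $t$ alone.
- **(c) *Two-way confounding*:** $f_{it}=f^{U_i,W_t}$, and the law of $O_{i1}$ depends on $i$ only through $U_i$.

**A running example.** For $z=\pm1$, let $Q_z$ be the law under which $A$ and $R$ are independent Bernoulli$(1/2+z/4)$ variables. Let $Q_0=(Q_++Q_-)/2$, and let $\pi$ always choose action 1. If each cell follows $Q_z$ for an independent fair sign $z$, the expected value of $\pi$ is $1/2$. If every cell follows $Q_0$, the value is $Q_0(R=1\mid A=1)=5/8$. The data have the same law in both cases.

**Bilinear models.** Let $q$ be the smallest prime with $q\ge d^2$. A two-way model is *bilinear of dimension $d$* if the $U_i$ and $W_t$ are i.i.d. uniform on $\mathbb Z_q^d$ and
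$$f^{u,w}=F(u^\top w \bmod q)$$
for some link $F$. Any function of the integer $u^\top w$ is a linear combination of at most $dq^2$ terms $\mathrm{ReLU}(u^\top w-j)$. The probability table of $f^{u,w}$ is therefore the output of one neural tensor layer of size polynomial in $d$.

**Access to a model class.** Let $\mathcal F$ be a finite numbered list of local models. We consider two operations.

- A *learning call* submits observations $o_1,\dots,o_k$ and losses $\ell_1,\dots,\ell_k$. It returns the number of the first $f\in\mathcal F$ that minimizes $\sum_j\ell_j\big(\pi_f(\cdot\mid o_j),P_f(\cdot\mid o_j,\cdot)\big)$. The observations, the losses and $k$ are unrestricted. An infinite loss is read as a sufficiently large finite one.
- An *inspection* names a member of $\mathcal F$. Afterwards the algorithm can evaluate and sample that member in unit time.

The *oracle cost* is the total number of these operations. Weighted maximum likelihood is one learning call. Hence EM, alternating minimization and their random restarts all fit in this framework.

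## 3 Twin Deconfounder

In this section we present the algorithm. It finds trajectories with nearly the same law, which we call twins, and pools them at each time point. Its inputs are a list $\mathcal L\subseteq\mathcal F$, a threshold $\zeta$ and an integer $n$. Appendix B.5 specifies all tuning parameters.

**Tests.** For local models $f,g$ and a transition $y=(o,x)$, define
$$\phi_{f,g}(y)=\frac{f(x\mid o)-g(x\mid o)}{f(x\mid o)+g(x\mid o)}\in[-1,1],\qquad 0/0=0.$$
This statistic is used in robust testing (Suresh, 2021). Let $\mathrm{TV}_o(f,g)$ be the total variation distance between $f(\cdot\mid o)$ and $g(\cdot\mid o)$. For every $o$, direct calculation and Cauchy–Schwarz give
$$\mathbb E_{x\sim f}\,\phi_{f,g}=-\mathbb E_{x\sim g}\,\phi_{f,g}=\frac12\sum_x\frac{(f-g)^2}{f+g}\ \ge\ \mathrm{TV}_o^2(f,g).\tag{1}$$

**Finding twins.** Compute
$$\Delta(i,j)=\max_{k\notin\{i,j\}}\ \max_{f,g\in\mathcal L}\ \Big|\frac1T\sum_{t}\big\{\phi_{f,g}(Y_{it})-\phi_{f,g}(Y_{jt})\big\}\,\phi_{f,g}(Y_{kt})\Big|.\tag{2}$$
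The comparison through a third trajectory follows Zhang et al. (2017). Here the feature being compared is learned as well.

For each $i$, draw $n$ distinct twins uniformly from $\{j:\Delta(i,j)\le2\zeta\}$. If this set has fewer than $n$ members, assign trajectory $i$ the estimate 0.

**Model-based OPE.** For each $t$, fit $\widehat f_{it}$ to the $n$ transitions of the twins at time $t$. Simulate $\pi$ once through $\widehat f_{i1},\dots,\widehat f_{iT}$, starting at $O_{i1}$. The estimator $\widehat\eta$ averages the rewards over $t$ and $i$.

**Version A.** Take $\mathcal L=\mathcal F$ and fit by maximum likelihood. To compute (2), use a third operation. A *Siamese call* takes weighted pairs of transitions and returns $(f,g)\in\mathcal F^2$ maximizing
$$\sum_j\beta_j\,\phi_{f,g}(y_j)\,\phi_{f,g}(y'_j).$$
This amounts to training one scoring function that is applied to both members of each pair.

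**Version B.** Sample $m$ trajectories and $m$ time points. For every subset of these trajectories and every subset of these times, compute the maximum likelihood fit on the resulting rectangle of cells. Let $\mathcal L$ contain these at most $4^m$ fits. Compute (2) by enumeration. Fit by a tournament in the style of Devroye and Lugosi (2001):
$$\widehat f_{it}\in\arg\min_{f\in\mathcal L}\max_{g\in\mathcal L}\frac1n\sum_{j\text{ twin of }i}\phi_{g,f}(Y_{jt}).\tag{3}$$
This version makes no Siamese calls. The sampled panel has $m^2$ transitions but only $2m$ unknown labels, which is why $m$ of order $\sqrt D$ suffices.

## 4 Theoretical Results

We first state the assumptions. We then give a benchmark that ignores computation, the two lower bounds, and the guarantee for the algorithm.

**Assumption 1** (Realizability). Every $f_{it}$ belongs to $\mathcal F$, and $|\mathcal F|\le e^D$ for some $D\ge1$.

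**Assumption 2** (Coverage). Given the confounders, for all $i,t,o,a$,
$$\mathbb P^\pi(O_{it}=o,A_{it}=a)\le C\,\mathbb P(O_{it}=o,A_{it}=a).$$

**Assumption 3** (Mixing). Run any sequence of $H$ members of $\mathcal F$, either under their behavior policies or under $\pi$. For any two starting observations, the laws of the final observation are within total variation $1/2$.

**Assumption 4** (Finite confounders). Two-way confounding holds, and the $U_i$ and the $W_t$ each take at most $K$ values.

Assumption 2 is a per-cell form of the coverage condition of Yu et al. (2024), whose theory also takes the confounders to be discrete. Assumption 3 prevents errors from accumulating over the horizon. We assume no separation between confounder values and nothing about the order of the $W_t$.

**Proposition 1** (Statistical benchmark). *Suppose Assumptions 1–3 hold. Let $\mathcal M\subseteq\mathcal F^{N\times T}$ contain the true array. Maximize the likelihood over $\mathcal M$ and simulate $\pi$ once per trajectory. For an absolute constant $c$, with probability at least $0.9$,*
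$$|\widehat\eta-\eta^\pi|\le c\Big(CH^2\sqrt{\frac{\log(2|\mathcal M|)}{NT}}+\frac HT+\frac1{\sqrt N}\Big).$$

Under one-way confounding, $\log|\mathcal M|$ is at most $ND$ or $TD$, and the maximization splits into $N$ or $T$ learning calls. Under Assumption 4, with $G$ candidate maps $(u,w)\mapsto f^{u,w}$, we have $\log|\mathcal M|\le\log G+(N+T)\log K$. The counting argument for two-way confounding is thus statistically correct, but the maximization no longer splits.

Our first lower bound uses the decision form of learning with errors (LWE). One must distinguish two kinds of independent samples, each with $w$ uniform on $\mathbb Z_q^d$:

- $(w,\ u^\top w/q+e \bmod 1)$, where $u$ is one uniform secret and $e\sim N(0,d^{-2})$;
- $(w,b)$, where $b$ is independent and uniform on $[0,1)$.

The *LWE assumption* says that every polynomial-time algorithm has negligible advantage. It follows from the worst-case quantum hardness of approximating shortest-vector problems within polynomial factors (Regev, 2009; Peikert et al., 2017). The stronger *exponential LWE assumption* says that, for some $c_0>0$, algorithms running in time $2^{c_0d}$ have advantage at most $2^{-c_0d}$ for large $d$.

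**Theorem 1** (Two-way confounding imitates unconstrained confounding). *Fix a tabular model $\mathsf M$ whose confounders $Z_{it}$ are i.i.d. on a finite set and independent of the i.i.d. initial observations. Suppose its probabilities are rational and every $f^z(x\mid o)$ is positive. Let $\eta_{\mathsf M}$ be its value averaged over the confounders.*

*There are bilinear models $\mathsf M_d$ satisfying Assumptions 1–4, with $|\mathcal F|\le q$, $K=q^d$, and $C,H$ independent of $d$, such that the following hold as $d,N\to\infty$.*

1. *Under $\mathsf M_d$, $\eta^\pi-\eta_{\mathsf M}\to0$ in probability.*
2. *Suppose either that LWE holds and $NT$ is polynomial in $d$, or that exponential LWE holds and $\log(NT)=o(d)$. Then every algorithm running in time polynomial in $N,T,d$ distinguishes the data of $\mathsf M_d$ from those of $\mathsf M$ with advantage $o(1)$.*

**Corollary 1.** *There are two explicit sequences of bilinear models, with one observation, two actions and $C=4$, with the following properties.*

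- *Under the conditions of Theorem 1(2), every polynomial-time estimator has error at least $1/20$ with probability at least $0.45$ in one of the two models, for all large $d$.*
- *The estimator of Proposition 1 is consistent in both whenever $\min(N,T)/(d\log d)\to\infty$.*

In Corollary 1 the supervised problem is trivial and the confounders are complex. The next result treats the opposite case.

**Theorem 2** (Oracle lower bound). *There is an absolute constant $D_0$ such that the following holds for all $D\ge D_0$ and all $N,T$. Let $|\mathcal O|\ge10^4(NT)^2$. Consider any randomized algorithm that accesses $\mathcal F$ only through learning calls and inspections, with oracle cost at most $e^{\sqrt D/50}$. Then some instance satisfying Assumptions 1–4 with $K=2$, $C=4$ and $H=1$ has*
$$\mathbb P\big(|\widehat\eta-\eta^\pi|\ge1/20\big)\ge0.45.$$
*The algorithm may use unlimited computation between calls.*

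These instances have at most $e^D$ candidate maps. By Proposition 1, they are statistically easy once $N$ and $T$ are large and $NT\gg D$.

**Theorem 3** (Upper bounds). *Suppose Assumptions 1–4 hold, and let $\epsilon\in(0,1)$. In each case below, $|\widehat\eta-\eta^\pi|\le\epsilon$ with probability at least $2/3$.*

- *(a) Version A is run with $N\ge p$ and $T\ge p\log N$, where $p$ is a fixed polynomial in $K,D,C,H,1/\epsilon$. It uses at most $2N^3$ Siamese calls, $NT$ learning calls, and $\mathrm{poly}(N,T)$ further time.*
- *(b) Version B is run with $N\ge\Gamma D$ and $T\ge\Gamma D^3\log N$, where $\Gamma$ depends only on $K,C,H,\epsilon$. Its oracle cost is at most $e^{\Gamma\sqrt D}$, and its running time is at most $e^{\Gamma\sqrt D}\mathrm{poly}(N,T)$.*

Together these results locate two sources of difficulty.

1. **Dimension of the confounders.** Take $N=T$ in the models of Corollary 1. Maximum likelihood succeeds when $d\log d=o(N)$. Under exponential LWE, polynomial-time estimators fail as soon as $d/\log N\to\infty$. When $d\log d=o(\log N)$, Theorem 3(a) succeeds in polynomial time, because a class of $q+1$ models can be enumerated. The computational threshold is therefore $\log N$ up to a $\log\log N$ factor, exponentially below the statistical one.

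2. **Complexity of the model class.** Fix $K\ge2$, $C\ge4$, $H$ and $\epsilon<1/20$. At the sample sizes of Theorem 3(b), the worst-case oracle cost is $e^{\Theta(\sqrt D)}$. At polynomial sample sizes the cost becomes polynomial if either kind of confounder is absent, or if Siamese calls are allowed.

## References

- Abadie, A., Agarwal, A., Dwivedi, R. and Shah, A. (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.
- Agarwal, A., Kakade, S., Krishnamurthy, A. and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*
- Athey, S. and Imbens, G. (2025). Identification of average treatment effects in nonparametric panel models. arXiv:2503.19873.
- Banerjee, A., Peikert, C. and Rosen, A. (2012). Pseudorandom functions and lattices. *EUROCRYPT*.
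- Bian, Z., Shi, C., Qi, Z. and Wang, L. (2023). Off-policy evaluation in doubly inhomogeneous environments. arXiv:2306.08719.
- Deaner, B., Hsiang, C.-W. and Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.
- Kausik, C., Lu, Y., Tan, K., Makar, M., Wang, Y. and Tewari, A. (2022). Offline policy evaluation and optimization under confounding. arXiv:2211.16583.
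- Keller, N. and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*.
- Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*
- Montgomery-Smith, S. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.*
- Naor, M. and Reingold, O. (1999). Synthesizers and their application to the parallel construction of pseudo-random functions. *J. Comput. Syst. Sci.*
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Peikert, C., Regev, O. and Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*.
- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*.
- Rohatgi, D. and Foster, D. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*.
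- Suresh, A. T. (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*.
- Yu, S., Fang, S., Peng, R., Qi, Z., Zhou, F. and Shi, C. (2024). Two-way deconfounder for off-policy evaluation in causal reinforcement learning. *NeurIPS*. arXiv:2412.05783.
- Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*.

## A Discussion

### A.1 Implications for the two-way deconfounder

Corollary 1 applies to every polynomial-time procedure, including gradient descent on a joint actor and transition loss. Under LWE, no such procedure is accurate on all neural tensor models, even when the true link is known to be one of two. This is compatible with the experiments of Yu et al. (2024), whose embeddings have dimension at most eight.

Theorem 2 applies to methods that alternate between assigning confounders and fitting a black-box model. It also covers a single fit shared across all assigned confounder values. In our hard instances the loss of such a fit is still affine in the unknown sign function, which is the only property of the loss that the proof uses.

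### A.2 Limitations

Both lower bounds are worst-case statements. The link in Theorem 1 is periodic, and the theorem says nothing about monotone links. Theorem 2 does not cover algorithms that exploit the internal form of a particular class. Theorem 3 assumes exact oracles and finitely many confounder values. Its polynomial has high degree, and its constant $\Gamma$ grows exponentially with $H$. We report no experiments.

### A.3 Future work

It remains open whether a standard cryptographic assumption gives an explicit class that is easy to learn but hard to deconfound with binary confounders. It is also open whether polynomially many Siamese calls suffice at the sample size of Proposition 1.

## B Proofs

### B.1 Notations and auxiliary lemmas

Confounders are fixed unless stated otherwise, and $c$ denotes an absolute constant that may change between occurrences.

- $\nu_{it}$ is the law of $O_{it}$, and $\mathsf P_{it}$ is the law of $Y_{it}$.
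- $\eta_i=T^{-1}\sum_t\mathbb E^\pi R_{it}$.
- $\rho(i,j)=T^{-1}\sum_t\mathrm{TV}(\mathsf P_{it},\mathsf P_{jt})$.
- For $g\in\mathcal F^T$, put $e_{it}(g)=\sum_o\nu_{it}(o)\mathrm{TV}_o(f_{it},g_t)$ and $e_i(g)=T^{-1}\sum_te_{it}(g)$.

By Assumption 3, $k$ steps contract total variation by the factor $2^{-\lfloor k/H\rfloor}$. These factors sum to $2H$ over $k\ge0$. The following three lemmas are standard.

**Lemma 1.** *Run $g\in\mathcal F^T$ from any fixed observation. Let $\mathsf P^g_t$ be the law of its $t$-th transition, and let $\eta(g)$ be its value under $\pi$. Then*
$$\frac1T\sum_t\mathrm{TV}(\mathsf P_{it},\mathsf P_t^g)\le3He_i(g)+\frac{2H}T,\qquad|\eta_i-\eta(g)|\le6CHe_i(g)+\frac{2H}T.$$

*Proof.* Let $F_s$ and $G_s$ be the observation transition matrices of $f_{is}$ and $g_s$, and let $\nu^g_t$ be the observation law under $g$. Then
$$\nu_{it}-\nu_t^g=(\nu_{i1}-\nu_1^g)G_1\cdots G_{t-1}+\sum_{s<t}\nu_{is}(F_s-G_s)G_{s+1}\cdots G_{t-1}.$$
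Contraction gives $\sum_t\mathrm{TV}(\nu_{it},\nu^g_t)\le2H+2H\sum_se_{is}(g)$. Also $\mathrm{TV}(\mathsf P_{it},\mathsf P^g_t)\le\mathrm{TV}(\nu_{it},\nu^g_t)+e_{it}(g)$. This proves the first bound.

For the second bound, repeat the argument under $\pi$. The triangle inequality gives
$$\sum_a\pi_f(a\mid o)\,\mathrm{TV}\big(P_f(\cdot\mid o,a),P_g(\cdot\mid o,a)\big)\le2\,\mathrm{TV}_o(f,g).$$
By Assumption 2, the one-step error under $\pi$ is therefore at most $2Ce_{is}(g)$. ∎

**Lemma 2.** *Fix $k$ distinct trajectories. Let $\psi_t$ be a function of their transitions at time $t$, with $|\psi_t|\le1$. Then $\sum_t(\psi_t-\mathbb E\psi_t)$ is a sum of $T$ martingale differences bounded by $6kH$. Hence*
$$\mathbb P\Big(\Big|\frac1T\sum_t(\psi_t-\mathbb E\psi_t)\Big|>x\Big)\le2\exp\Big(-\frac{Tx^2}{72k^2H^2}\Big).$$

*Proof.* Reveal the transitions one time point at a time. The conditional mean of $\sum_{s>t}\psi_s$ is a function of the $k$ observations at time $t+1$. Its oscillation is at most $2k\cdot2H$. The Doob increments are thus bounded by $2+4kH$. Apply Azuma's inequality. ∎

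**Lemma 3** (see Agarwal et al., 2020). *Suppose that, given the past, $o_j\sim\nu_j$ and then $x_j\sim f_j(\cdot\mid o_j)$. Let $\widehat g$ maximize the likelihood over a finite set $\mathcal M$ of sequences that contains $(f_j)$. With probability at least $1-\alpha$,*
$$\sum_j\mathbb E_{o\sim\nu_j}\mathrm{TV}_o^2(f_j,\widehat g_j)\le2\log(|\mathcal M|/\alpha).$$

*Proof.* For fixed $g$, put
$$h_j=1-\mathbb E_{o\sim\nu_j}\sum_x\sqrt{f_j(x\mid o)g_j(x\mid o)}.$$
Since $e^h(1-h)\le1$, the products of $e^{h_j}\sqrt{g_j(x_j\mid o_j)/f_j(x_j\mid o_j)}$ form a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\alpha$ the final product is at most $|\mathcal M|/\alpha$ for every $g$.

The likelihood ratio of $\widehat g$ is at least one, so $\sum_jh_j\le\log(|\mathcal M|/\alpha)$ at $\widehat g$. Finally, $\mathbb E_{\nu_j}\mathrm{TV}_o^2(f_j,g_j)\le2h_j$. ∎

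### B.2 Proof of Proposition 1

Put $s=\sqrt{\log(2|\mathcal M|)/(NT)}$. Order the cells by trajectory and then by time, and reveal $O_{it}$ before step $(i,t)$. The laws $\nu_j$ in Lemma 3 are then point masses. By that lemma and Cauchy–Schwarz, with probability at least $0.97$,
$$\frac1{NT}\sum_{i,t}\mathrm{TV}_{O_{it}}(f_{it},\widehat f_{it})\le cs.$$

For a fixed array $g$ in place of $\widehat f$, this average has mean $N^{-1}\sum_ie_i(g_i)$. Concatenate the martingales of Lemma 2 over the independent trajectories, and take a union bound over $\mathcal M$. With probability at least $0.97$, every such average is within $cHs$ of its mean. Hence $N^{-1}\sum_ie_i(\widehat f_i)\le cHs$.

Lemma 1 bounds the error of the fitted values. By Chebyshev's inequality, the simulation adds at most $c/\sqrt N$ with probability at least $0.97$. ∎

### B.3 Proof of Theorem 1 and Corollary 1

**Step 1: the link.** Split the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\mathbb P(Z=z)$, and let $\chi(b)$ be the label of the arc containing $b$. Define
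$$F(y)(x\mid o)=\mathbb E\,f^{\chi(y/q+e)}(x\mid o),\qquad e\sim N(0,d^{-2}).$$
Factor this law into a behavior policy and a transition function. Let $\mathsf M_d$ be the bilinear model with link $F$ and the initial law of $\mathsf M$, and take $\mathcal F=\{F(y):y\in\mathbb Z_q\}$.

All probabilities $F(y)(x\mid o)$ are at least $p_0=\min f^z(x\mid o)>0$. So Assumption 2 holds with $C=p_0^{-2}$. Under either policy, each step contracts total variation by a factor of at most $1-p_0$, which gives Assumption 3.

**Step 2: the value.** Given $U_i\ne0$, the variables $U_i^\top W_t$, $t\le T$, are i.i.d. uniform on $\mathbb Z_q$. The value $\eta_i$ is affine in each of the successive transition functions. Its conditional mean is therefore the value of $\pi$ under the averaged transition function
$$\bar P_d=q^{-1}\sum_yP_{F(y)}.$$
Likewise, $\eta_{\mathsf M}$ is the value under $\bar P=\mathbb EP_{f^Z}$.

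We have $F(y)-f^{\chi(y/q)}\to0$ uniformly over those $y$ for which $y/q$ is at least $d^{-1/2}$ from every arc endpoint. The remaining $y$ form a vanishing fraction. Conditioning on the action is continuous because all probabilities are at least $p_0$. Hence $\bar P_d\to\bar P$. By the telescoping identity in Lemma 1, the two values differ by $o(1)$ uniformly in $T$.

Now take $i\ne j$. With probability at least $1-2q^{1-d}$, the vectors $U_i,U_j$ are linearly independent. Given any such pair, $(U_i^\top W_t)_t$ and $(U_j^\top W_t)_t$ are independent uniform sequences. Thus $\mathrm{Var}(\eta^\pi)\le1/N+o(1)$, and part 1 follows.

**Step 3: indistinguishability.** From any array $(b_{it})$ we can generate data in polynomial time by using $f^{\chi(b_{it})}$ in cell $(i,t)$.

- If the $b_{it}$ are i.i.d. uniform, the data follow $\mathsf M$.
- If $b_{it}=U_i^\top W_t/q+e_{it} \bmod 1$, the data follow $\mathsf M_d$, because each independent error $e_{it}$ is used once.

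Interpolate between these two arrays one row at a time. Given $T$ challenge samples $(w_t,b_t)$, choose a row $i$ uniformly and place the $b_t$ there. Fill the earlier rows using the same $w_t$ with fresh secrets and errors. Fill the later rows with uniform variables.

By telescoping, a distinguisher for the data with advantage $a$ gives an LWE distinguisher with advantage $a/N$. Its running time is polynomial in $N,T,d$. Under either set of conditions in part 2, this forces $a=o(1)$. ∎

**Proof of Corollary 1.** Apply the theorem to the two models of the running example, which have the same data law. The resulting bilinear models are indistinguishable from each other, and their values tend to $1/2$ and $5/8$. In both, action 1 has probability at least $1/4$, so $C=4$.

Outside an event of probability $o(1)$, an estimate with error below $1/20$ identifies the model by comparison with $9/16$. The two failure probabilities therefore sum to at least $1-o(1)$.

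For the second claim, apply Proposition 1 with $\log|\mathcal M|\le\log2+(N+T)d\log q$. ∎

### B.4 Proof of Theorem 2

In the instances below, each learning call maximizes a linear function over random sign vectors. The weights may span many scales, so a variance bound on that linear function is not enough. The next lemma replaces arbitrary weights by weights for which it is enough. Related estimates appear in Montgomery-Smith (1990) and Keller and Klein (2019).

Let $\mathbb U$ be the uniform law on $\{\pm1\}^{\mathcal O}$.

**Lemma 4.** *Let $D\ge64$, and let $\mathcal H=\{g:\langle\beta,g\rangle>\theta\}$ satisfy $\mathbb U(\mathcal H)\le e^{-D/2}$. Then there is a unit vector $v$ with $\langle v,g\rangle\ge\sqrt D/16$ for every $g\in\mathcal H$.*

*Proof.* We may assume that $\mathcal H$ is nonempty. If $\beta$ has $s$ nonzero entries, then $\mathbb U(\mathcal H)\ge2^{-s}$, so $s>D/4$. By continuity there is $\lambda>0$ such that $\tau_o=\tanh(\lambda\beta_o)$ satisfies $\|\tau\|^2=D/4$.

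Let $\mathbb V$ be the product law on signs with means $\tau_o$. Its log density with respect to $\mathbb U$ is
$$\Lambda(g)=\sum_o\log(1+\tau_og_o)=\lambda\langle\beta,g\rangle-\sum_o\log\cosh(\lambda\beta_o).$$

Since $\mathbb E_{\mathbb U}e^{2\Lambda}=\prod_o(1+\tau_o^2)\le e^{D/4}$, Cauchy–Schwarz gives $\mathbb V(\mathcal H)\le e^{-D/8}$. Since $(\sqrt{1+x}+\sqrt{1-x})/2\le1-x^2/8$, Markov's inequality gives
$$\mathbb V(\Lambda\le D/32)\le e^{D/64}\,\mathbb E_{\mathbb U}e^{\Lambda/2}\le e^{D/64-D/32}=e^{-D/64}.$$

These two probabilities sum to less than one. So some $g'\notin\mathcal H$ has $\Lambda(g')>D/32$. The function $\Lambda$ increases with $\langle\beta,g\rangle$, and $\log(1+x)\le x$. Hence every $g\in\mathcal H$ satisfies
$$\langle\tau,g\rangle\ge\Lambda(g)>\Lambda(g')>D/32.$$
Take $v=\tau/\|\tau\|$. ∎

Let $B=\lfloor e^{\sqrt D/50}\rfloor$. We may assume that the algorithm stops after $B$ operations, whatever answers it receives.

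**Step 1: two random instances.** All initial and next observations are independent and uniform. For a sign function $g$ on $\mathcal O$, let $f_g$ draw $(A,R)$ from $Q_{g(o)}$. Let $f_0$ draw it from $Q_0$. The target policy always chooses action 1, so $C=4$ and $H=1$.

Let $M=\lfloor(e^D-1)/2\rfloor$, draw $g_1,\dots,g_M$ independently from $\mathbb U$, and set
$$\mathcal F=(f_0,f_{g_1},f_{-g_1},\dots,f_{g_M},f_{-g_M}).$$
The confounders $U_i,W_t$ are independent fair signs.

- In *world 0*, $f^{u,w}=f_0$, and $\eta^\pi=5/8$.
- In *world 1*, $f^{u,w}=f_{uwg_*}$, where $g_*$ is the function at a uniform position $h_*\le M$.

In world 1, $|\eta^\pi-1/2|\le|\bar g_*|/4$, where $\bar g_*$ is the average of $g_*$ over $\mathcal O$. By Chebyshev's inequality, $\eta^\pi\le0.525$ with probability at least $0.99$.

**Step 2: a coupling.** Generate world 0 by drawing independent fair signs $Z_{it}$ and then $(A_{it},R_{it})\sim Q_{Z_{it}}$. The $NT$ observations $O_{it}$ are distinct except with probability at most $10^{-4}$.

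On that event, obtain world 1 by keeping the data and replacing $g_{h_*}$ with the function
$$g_*(O_{it})=Z_{it}U_iW_t,$$
extended by fresh fair signs elsewhere. Conditional on the observations, this produces exactly the law of world 1. Run the algorithm with the same internal randomness in both worlds.

The position $h_*$, the confounders and the fresh signs are independent of the $Z_{it}$, of the original $g_h$, and of the entire run in world 0.

**Step 3: every learning call is hard to win.** In any learning call, the loss of $f_g$ is a constant minus $\langle\beta,g\rangle$, where $\beta$ is determined by the call. Let $M'=\lfloor M/100\rfloor$, and define
$$\theta=\max_{h\le M'}\langle\beta,g_h\rangle,\qquad\mathcal H=\{g:\langle\beta,g\rangle>\theta\}.$$
We claim that, with probability $1-o(1)$ as $D\to\infty$, every learning call in world 0 has $\mathbb U(\mathcal H)\le e^{-D/2}$.

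The calls are adaptive, so we argue by a union bound over answers. Fix the data, the internal randomness, and one of the at most $e^{DB}$ sequences of answers to learning calls. Run the algorithm with these prescribed answers and with truthful inspections, each revealing a whole function. Conditional on this run, the uninspected $g_h$ remain independent and uniform. At least $M'-B$ of them have $h\le M'$.

For a call $\beta$ in this run, let $\theta'$ be the least attained value of $\langle\beta,g\rangle$ with $\mathbb U(\langle\beta,g\rangle>\theta')\le e^{-D/2}$. By minimality, $\mathbb U(\langle\beta,g\rangle\ge\theta')>e^{-D/2}$. So $\theta<\theta'$ has conditional probability at most $\exp\{-e^{-D/2}(M'-B)\}$.

The true run is one of the prescribed runs. The claim therefore fails with probability at most
$$Be^{DB}\exp\{-e^{-D/2}(M'-B)\}=o(1).$$

**Step 4: the planted function rarely wins.** Condition on the $Z_{it}$, the original $g_h$ and the run in world 0. Take a call that satisfies the claim, and let $v$ be the vector from Lemma 4. If $g_*$ or $-g_*$ lies in $\mathcal H$, then $|\langle v,g_*\rangle|\ge\sqrt D/16$. Now
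$$\langle v,g_*\rangle=\sum_{i,t}v(O_{it})Z_{it}\,U_iW_t+\sum_{o\notin\{O_{it}\}}v(o)g_*(o).$$
This is a polynomial of degree at most two in independent fair signs. Its monomials are distinct, so its $L^2$ norm is one.

By hypercontractivity (O'Donnell, 2014, Theorem 9.21), such a polynomial has $L^r$ norm at most $r-1$ for every $r\ge2$. Markov's inequality with $r=\sqrt D/(16e)$ gives
$$\mathbb P(g_*\in\mathcal H\text{ or }-g_*\in\mathcal H)\le e^{-r}\le e^{-\sqrt D/44}.$$
Summed over $B$ calls, this probability is $o(1)$.

**Step 5: conclusion.** Suppose that the following three events occur.

- $h_*>M'$.
- The run in world 0 neither inspects nor receives a member at position $h_*$.
- For every learning call in that run, neither $g_*$ nor $-g_*$ lies in $\mathcal H$.

For each of these calls, an earlier member of the list is at least as good as $f_{\pm g_*}$. So neither world returns position $h_*$, and both return the first minimizer among the other members. By induction on the calls, the two runs coincide.

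The first event fails with probability at most $0.01$, the second with probability at most $B/M$, and the third with probability $o(1)$. For large $D$, with probability at least $0.9$, the two outputs are equal while the two values differ by at least $0.1$. One world therefore has error at least $1/20$ with probability at least $0.45$. Averaging over its class and confounders yields a fixed instance with this property. ∎

### B.5 Proof of Theorem 3

Let $\epsilon_0=\epsilon/(c_1CH)$ for a large absolute constant $c_1$, and let $n=\lceil D/\epsilon_0^4\rceil$. Put
$$\delta=\epsilon_0/n\ \text{ in Version A},\qquad\delta=\epsilon_0^2\ \text{ in Version B}.$$
The constants $c$ below do not depend on $c_1$.

**Step 1: the list contains good approximations.** We construct a partition of the times into at most $J$ classes, and a set of *good* confounder values, with the following property.

> **(P)** Each good value is shared by at least $n$ trajectories. At most $b\le\delta N/K$ trajectories have a value that is not good. For each good $u$ there is $g^u\in\mathcal L^T$, constant on each time class, such that $e_i(g^u)\le\xi:=(\delta/H)^2$ whenever $U_i=u$.

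*Version A.* Partition the times by $W_t$, so $J=K$. Take $g_t^u=f^{u,W_t}$, and call a value good if at least $n$ trajectories share it. Then $b\le Kn$, and (P) holds when $N\ge K^2n/\delta$.

*Version B.* We use exhaustive sampling, as in Arora et al. (1999). Let $L=H\lceil\log_2(4/\xi)\rceil$. Partition the times $t>L$ by the window $(W_{t-L},\dots,W_t)$, and put the first $L$ times in one extra class. Set $J=K^{L+1}+1$.

Call a window class *frequent* if it has at least $\xi T/(4J)$ members. Call a value $u$ good if at least $\kappa N$ trajectories share it, where $\kappa=\delta/K^2$. Then $b\le\delta N/K$, and $\kappa N\ge n$ for large $\Gamma$. Choose
$$r=\Big\lceil\frac4\xi\sqrt{2D+2\log(100KJ)}\Big\rceil,\qquad m=\Big\lceil\frac{2r+8\log(100(K+J))}{\min\{\kappa,\xi/(4J)\}}\Big\rceil.$$
Thus $m=O(\sqrt D)$, with a constant depending only on $K,C,H,\epsilon$.

Sample the $m$ trajectories and the $m$ times independently and uniformly. By Chernoff's inequality, with probability at least $0.99$ every good value and every frequent class is sampled at least $r$ times. For large $\Gamma$ we have $N\ge100m^2$ and $T\ge100m^2(2L+1)$. Then, with probability at least $0.98$, the sampled trajectories are distinct and the sampled times are more than $L$ apart. Condition on such a sample.

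Fix a good value $u$ and a frequent class. Their sampled cells form one of the enumerated rectangles. It has at least $r^2$ cells, all with the same true local model $f$. Let $g\in\mathcal L$ be its fit.

Order these cells by trajectory and then by time. By Lemma 3, except with probability $1/(100KJ)$, some cell has $\mathbb E_{o\sim\nu}\mathrm{TV}_o(f,g)\le\xi/4$, where $\nu$ is the law of its observation given the earlier cells.

Take any $(i,t)$ with $U_i=u$ and $t$ in this class. Both $\nu$ and $\nu_{it}$ arise by applying the same $L$ transition matrices to some law. They are therefore within $2^{-L/H}\le\xi/4$, and
$$\mathbb E_{o\sim\nu_{it}}\mathrm{TV}_o(f_{it},g)\le\xi/2.$$
Use these fits on the frequent classes, and any fixed member of $\mathcal L$ elsewhere. The other times form a fraction at most $\xi/4+L/T\le\xi/2$. So (P) holds with probability at least $0.96$.

In both versions, set $\zeta=(\delta/H)^4/J$. The stated sample sizes, for suitable $p$ and $\Gamma$, also ensure
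$$N\ge\epsilon_0^{-2},\qquad T\ge cH^2\max\Big\{\frac{D+\log N}{\zeta^2},\ \frac{n^3\log N}{\epsilon_0^4}\Big\}.\tag{4}$$
In particular, $H/T\le\delta$.

**Step 2: accepted twins have close laws.** For a test $\phi$, let $\mu_i^\phi=(\mathbb E\phi(Y_{it}))_{t\le T}$. Use the inner product $\langle x,y\rangle=T^{-1}\sum_tx_ty_t$. By Lemma 2, (4) and a union bound, with probability at least $0.99$,
$$\Big|\frac1T\sum_t\phi(Y_{it})\phi(Y_{kt})-\langle\mu_i^\phi,\mu_k^\phi\rangle\Big|\le\zeta\tag{5}$$
for all $i\ne k$ and all $\phi=\phi_{f,g}$ with $f,g\in\mathcal F$. The bound covers all of $\mathcal F$, so $\mathcal L$ may depend on the data.

If $U_i=U_j$, then $\mu_i^\phi=\mu_j^\phi$. Hence $\Delta(i,j)\le2\zeta$ and $\rho(i,j)=0$.

Now suppose that $U_i=u$ and $U_j=u'$ are distinct good values and that $\Delta(i,j)\le2\zeta$. Choose $k\ne i$ with value $u$ and $k'\ne j$ with value $u'$. For every test built from $\mathcal L$, (2) and (5) give
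$$\|\mu_i^\phi-\mu_j^\phi\|^2=\langle\mu_i^\phi-\mu_j^\phi,\mu_k^\phi\rangle-\langle\mu_i^\phi-\mu_j^\phi,\mu_{k'}^\phi\rangle\le8\zeta.\tag{6}$$

Take a time class $S$, on which $g^u_t=g$ and $g^{u'}_t=g'$, and let $\phi=\phi_{g,g'}$. By (1), for $t\in S$,
$$\mu_{it}^\phi\ge-2e_{it}(g^u),\qquad\mu_{jt}^\phi\le-\mathbb E_{o\sim\nu_{jt}}\mathrm{TV}_o^2(g,g')+2e_{jt}(g^{u'}).$$
By (6) and Cauchy–Schwarz,
$$\frac1T\sum_{t\in S}(\mu^\phi_{it}-\mu^\phi_{jt})\le\sqrt{8\zeta|S|/T}.$$
Sum over the classes, using each class's own test. This yields
$$\frac1T\sum_t\mathbb E_{o\sim\nu_{jt}}\mathrm{TV}_o^2(g_t^u,g_t^{u'})\le\sqrt{8J\zeta}+4\xi\le c(\delta/H)^2.$$

It follows that $e_j(g^u)\le c\delta/H$. We also have $e_i(g^u)\le\xi$. Apply Lemma 1 to both trajectories, with the same sequence $g^u$ and the same starting observation. We obtain
$$\rho(i,j)\le c\delta.\tag{7}$$

**Step 3: the sampled twins are close on average.** Call a trajectory good if its value is good. For a good $i$, let $\bar\rho_i$ be the average of $\rho(i,j)$ over its $n$ twins.

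The candidate set of $i$ contains all $N_{U_i}\ge n$ trajectories with its value. Each twin therefore fails to be good with probability at most $b/N_{U_i}$. Since $\sum_i1/N_{U_i}\le K$, (7) gives
$$\mathbb E_{\rm twins}\Big[\frac1N\sum_{i\text{ good}}\bar\rho_i\Big]\le c\delta+\frac{Kb}N\le c\delta.\tag{8}$$

**Step 4: the fitted models are accurate.** The twins are selected from the same data that are used for fitting. We handle this by proving bounds for all at most $N^{n+1}$ choices of a trajectory $i$ and a set $I$ of $n$ distinct trajectories.

*Version A.* For fixed $(i,I)$, let $\psi_t$ be the error $e_{it}$ of the maximum likelihood fit to $(Y_{jt})_{j\in I}$. If these transitions were i.i.d. from $\mathsf P_{it}$, integrating Lemma 3 would give $\mathbb E\psi_t\le\sqrt{2(D+1)/n}\le2\epsilon_0^2$. Their actual joint law is a product, so
$$\mathbb E\psi_t\le2\epsilon_0^2+\sum_{j\in I}\mathrm{TV}(\mathsf P_{jt},\mathsf P_{it}).$$

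By Lemma 2 and (4), with probability at least $0.99$ the time average of $\psi_t$ exceeds its mean by at most $\epsilon_0^2$, simultaneously for all $(i,I)$. For the selected twins this gives
$$e_i(\widehat f_i)\le3\epsilon_0^2+n\bar\rho_i.\tag{9}$$

*Version B.* For fixed $I$, put
$$\psi_t=\max_{f,g\in\mathcal F}\Big|\frac1n\sum_{j\in I}\{\phi_{g,f}(Y_{jt})-\mathbb E\phi_{g,f}(Y_{jt})\}\Big|.$$
Hoeffding's maximal inequality gives $\mathbb E\psi_t\le c\sqrt{D/n}\le c\epsilon_0^2$. Apply Lemma 2 to $\psi_t/2$ and use (4). With probability at least $0.99$, we have $T^{-1}\sum_t\psi_t\le c\epsilon_0^2$ for every $I$.

Fix a good $i$ with value $u$ and twin set $I$, and write $\tilde f=g_t^u$. Every empirical average in (3) is within
$$a_t=\psi_t+\frac2n\sum_{j\in I}\mathrm{TV}(\mathsf P_{jt},\mathsf P_{it})+2e_{it}(g^u)$$
of the corresponding expectation under $o\sim\nu_{it}$ and $x\sim\tilde f(\cdot\mid o)$.

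By (1), the criterion in (3) is at most $a_t$ at $\tilde f$, and hence also at its minimizer $\widehat f_{it}$. Take $g=\tilde f$ in that criterion and use (1) again:
$$\mathbb E_{o\sim\nu_{it}}\mathrm{TV}_o^2(\tilde f,\widehat f_{it})\le2a_t.$$
The triangle inequality and Jensen's inequality now give
$$e_i(\widehat f_i)\le\xi+c(\epsilon_0^2+\bar\rho_i+\xi)^{1/2}.\tag{10}$$

**Step 5: the policy value.** The events above hold together with probability at least $0.9$. Condition on the data, and on the sampled panel in Version B, within these events.

Combine (8) with (9) or (10). By the choice of $\delta$, in either version,
$$\mathbb E_{\rm twins}\Big[\frac1N\sum_{i\text{ good}}e_i(\widehat f_i)\Big]\le c\epsilon_0.$$
Each remaining trajectory has error at most one. By Lemma 1 and the independence of the simulations,
$$\mathbb E|\widehat\eta-\eta^\pi|\le cCH\epsilon_0+\frac bN+\frac{2H}T+\frac1{\sqrt N}\le cCH\epsilon_0.$$
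This is at most $\epsilon/5$ for large $c_1$. By Markov's inequality, the total failure probability is at most $0.1+0.2<1/3$.

It remains to count operations. Version A makes two Siamese calls for each triple $(i,j,k)$, one for each sign in (2), and one learning call per cell. Version B makes at most $4^m$ learning calls and $4^m$ inspections, and it enumerates at most $16^m$ pairs in (2) and (3). Since $m=O(\sqrt D)$, the stated costs follow. ∎
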